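# Parameter Adaptation in Fixed Total Time for Arbitrary Regressors: The Sharp Noise Gain at Bounded Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptation law is proposed for nonlinear systems whose uncertainty is affine in $p$ constant parameters from a known compact convex set, given a measured linear regression for those parameters. The regressor need only be measurable and locally bounded, so its rank, nullspace and singular values may vary freely. The law stores past data, and its rate is uniformly bounded after an initial transient. With exact data and any initial estimate, the uncertainty is reproduced exactly outside a set of times of prescribed measure $T$. For a constant nullspace this is fixed-time convergence. With perturbed data, the prediction error is at most $\kappa$ times the amplitude of the perturbation outside a set of measure $T$, although the law is not given that amplitude. Every $\kappa>2-2^{1-p}$ is attainable. If the parameter set has interior, no deterministic law of bounded rate attains any $\kappa<2-2^{1-p}$, even when it is given the amplitude. The error bound is then used in a control barrier function condition.

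*Key words:* parameter adaptation; fixed-time convergence; set membership identification; safety-critical systems.

## 1. Introduction

A safety certificate is only as reliable as the model behind it. Control barrier functions (CBFs) [2] can accommodate unknown parameters through a margin that covers the estimation error [3,4], and the controller is conservative for as long as that margin is large. It is therefore useful to bound in advance the time during which the learned model is inaccurate. This is difficult because the regressor is generated by the closed loop, and its excitation is seldom known beforehand.

Black, Arabi and Panagou [1] approached the question through fixed-time stability [5]. Given a matrix $M$ and a measured residual $v=M\tilde\theta$, where $\tilde\theta$ is the parameter error, they use the law
$$\dot{\hat\theta}=\Gamma M^Tv\left(a\|v\|^{2/\mu}+b\|v\|^{-2/\mu}\right),\qquad a,b>0,\ \mu>2. \tag{1}$$
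Their main theorem states that the uncertainty is learned in fixed time even when $M$ is rank-deficient. It requires a constant nullspace, and its time bound grows as the inverse square of the smallest nonzero singular value of $M$.

Other finite- and fixed-time estimators allow the nullspace to move, but need every parameter direction to be excited on some interval [6–8]. Methods for partial excitation [9–11] give asymptotic or exponential convergence on an excited subspace, rather than a time bound that is uniform over regressors.

The closest results without excitation come from consistent model chasing [12], which bounds the number of mistakes by the movement of a point selected from nested convex sets [13,14]. If the noise amplitude $\Upsilon$ is known, following such a point at bounded speed keeps the prediction error within $2\Upsilon$ outside a bounded total time. An unknown amplitude has been treated as an extra parameter [12,15], and the midpoint selection is minimax optimal in a scalar control problem [16]. To the author's knowledge, neither a time bound valid at all noise levels simultaneously nor the best possible multiple of $\Upsilon$ was known. The aim of combining exactness with optimal accuracy at an unknown noise level is borrowed from differentiator design [17].

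In this paper both questions are answered for parameters in a known compact convex set and measurable, locally bounded regressors.

1. With exact data, the nullspace and singular value conditions of [1] are removed. The uncertainty is reproduced exactly outside a prescribed total time $T$ (Theorem 1). Under the hypotheses of [1], $T$ is a settling time (Corollary 1).
2. For any $\kappa>2-2^{1-p}$, one law of bounded rate keeps the prediction error within $\kappa\Upsilon$ outside a total time $T$, for every amplitude $\Upsilon\ge0$ and without knowing it. This is the main result (Theorem 2).
3. If the parameter set has interior, the threshold $2-2^{1-p}$ cannot be lowered by any deterministic law of bounded rate (Theorem 3).

Unlike (1), the proposed law is discontinuous, stores past data, and has gains that depend on the size of the parameter set.

Section 2 collects preliminaries and states the problem. Section 3 introduces the law and treats exact data. Section 4 covers perturbations, optimality and safety. Section 5 gives two analytical examples, and Section 6 concludes.

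## 2. Mathematical Preliminaries

The Euclidean norm and its induced norm are written $\|\cdot\|$, the nullspace of $M$ is $\mathcal N(M)$, and $r_+=\max\{r,0\}$. Lebesgue measure is denoted by $\operatorname{meas}$, and the total variation of $c$ on an interval $J$ by $\operatorname{Var}(c;J)$. The set $\operatorname{Sgn}(z)$ is $\{z/\|z\|\}$ for $z\ne0$ and the closed unit ball for $z=0$.

The systems considered have the form
$$\dot x=f(x)+g(x)u+\Delta(x)\theta^*+d(t), \tag{2}$$
where $f,g,\Delta$ are known and continuous, and $d$ is an unknown disturbance. The constant vector $\theta^*$ belongs to a known compact convex set $\Theta\subset\mathbb R^p$. Fix $R>0$ with $\|\theta\|\le R$ on $\Theta$, and put $D=10R$. The estimate is $\hat\theta$ and its error is $\tilde\theta=\theta^*-\hat\theta$. As in [1], the parameters that reproduce the uncertainty at $x$ form the set
$$\Omega(x)=\{\theta\in\Theta:\Delta(x)\theta=\Delta(x)\theta^*\}.$$
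The safe set is $S=\{x:h(x)\ge0\}$, with $h$ continuously differentiable.

Two facts from convex geometry are needed.

**Lemma 1** (John [18]). *For every seminorm $N$ on $\mathbb R^p$ there is a positive semidefinite $G$ with $N(z)^2\le z^TGz\le pN(z)^2$ for all $z$. It is given by the ellipsoid of largest volume in the unit ball of $N$, taken in the orthogonal complement of the kernel of $N$.*

For a nonempty compact convex set $K$ with support function $H_K$, the Steiner point is $\operatorname{st}(K)=p\int H_K(w)\,w\,dw$. Here $dw$ is the uniform probability measure on the unit sphere.

**Lemma 2** (see [13]). *The point $\operatorname{st}(K)$ belongs to $K$. Along a decreasing family of nonempty compact convex subsets of $\Theta$, its total variation is at most $pR$.*

The second statement holds because $\|\operatorname{st}(K)-\operatorname{st}(K')\|\le p\int(H_K-H_{K'})\,dw$ for $K'\subset K$, while $0\le\int H_K\,dw\le R$.

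When the nullspace may change arbitrarily, no continuous estimate can be correct at all times after a fixed deadline (Section 5.2). The problem is therefore posed in terms of total time.

**Problem 1.** Given $T$ and $\kappa$, design a causal adaptation law whose rate is bounded uniformly over the data, and a condition on $u$, such that:

1. the error $\|\Delta(x)\tilde\theta\|$ exceeds $\kappa$ times the amplitude of the perturbation in the data for a total time of at most $T$, for every $\hat\theta(0)$;
2. the state does not leave $S$.

## 3. Parameter Adaptation

The only assumption on the data is the following.

**Assumption 1.** A matrix $M(t)$ with $p$ columns and a vector $y(t)$ are known for $t\ge0$. Both are measurable and locally bounded, and $y(t)=M(t)\theta^*+\delta(t)$ for an unknown $\delta$.

**Remark 1.** With $v=y-M\hat\theta$, this is the relation $M\tilde\theta=v-\delta$ of [1]. If $\dot x$ is measured, one may take $M=\Delta(x)$ and $y=\dot x-f(x)-g(x)u$, so that $\delta=d$. All results hold signal by signal, and hence along any closed-loop solution on its interval of existence.

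The data up to time $t$ define
$$\|z\|_t=\sup_{s\le t}\|M(s)z\|,\qquad E_t(\theta)=\sup_{s\le t}\|y(s)-M(s)\theta\|,\qquad \nu(t)=\min_{\theta\in\Theta}E_t(\theta).$$
All three are nondecreasing in $t$, and
$$\|\theta-\theta'\|_t\le E_t(\theta)+E_t(\theta'). \tag{3}$$
The parameters consistent with an amplitude $\Upsilon$ form the compact convex set
$$\Lambda(t,\Upsilon)=\{\theta\in\Theta:E_t(\theta)\le\Upsilon\},$$
which decreases with $t$. The kernel of $\|\cdot\|_t$ is $\mathcal N_t=\bigcap_{s\le t}\mathcal N(M(s))$.

Let $G(t)$ be the matrix that Lemma 1 assigns to $\|\cdot\|_t$. Its eigenvalues are $\sigma_1(t)^2\ge\dots\ge\sigma_p(t)^2$, with $\sigma_l\ge0$ and orthonormal eigenvectors $q_1(t),\dots,q_p(t)$. The kernel $\mathcal N_t$ changes at most $p$ times, a monotone family of seminorms is continuous off a countable set, and John's ellipsoid depends continuously on the body. Thus $G$ is measurable. The $q_l$ are chosen as Borel functions of $G$.

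**Definition 1.** A *target* is a causal rule that produces a measurable signal $c(t)$ with $\|c(t)\|\le D$, equal to the point of least norm in $\Lambda(t,0)$ whenever $\nu(t)=0$.

The choice of $c$ when $\nu>0$ is made in Section 4. With $z=\hat\theta-c(t)$ and a gain $\rho>0$, the proposed law is
$$\dot{\hat\theta}\in-\rho\left[\operatorname{Sgn}(z)+\frac1{\sqrt p}\sum_{l=1}^pq_l\operatorname{Sgn}(q_l^Tz)+\left(\frac{\|\hat\theta\|}{D}-4\right)_+^2\operatorname{Sgn}(\hat\theta)\right]. \tag{4}$$
The first term moves the estimate toward the target. The second ensures progress along every principal direction of the data, which matters when the target is driven by noise. The third is a superlinear term of the kind used in [5], and handles large initial estimates.

**Lemma 3.** *Under Assumption 1, for every target and every $\hat\theta(0)\in\mathbb R^p$, (4) has a unique solution on $[0,\infty)$. There is $t_0\le\pi D/\rho$, with $t_0=0$ if $\|\hat\theta(0)\|\le4D$, such that:*

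*(i) on $[t_0,\infty)$, $\|\hat\theta\|\le4D$ and $\hat\theta$ is $2\rho$-Lipschitz;*

*(ii) for every interval $J\subset[t_0,\infty)$,*
$$\operatorname{meas}\{t\in J:\hat\theta(t)\ne c(t)\}\le\frac{5D+\operatorname{Var}(c;J)}{\rho}.$$

*Proof.* The bracket in (4) is the subdifferential of a finite convex function of $\hat\theta$. It has nonempty compact convex values, is upper semicontinuous in $\hat\theta$ and measurable in $t$, and is bounded on bounded sets uniformly in $t$. Such an inclusion has local absolutely continuous solutions [19, §7]. Subdifferentials are monotone, so the distance between two solutions cannot increase. The solution is therefore unique and depends causally on the data.

Let $w$ be the sum of the first two terms in the bracket. Then $\|w\|\le2$ and $z^Tw\ge\|z\|$, so
$$\hat\theta^Tw\ge\|z\|-2D\ge\|\hat\theta\|-3D.$$
While $r=\|\hat\theta\|/D-4$ is positive, it follows that $\dot r\le-(\rho/D)(\tfrac14+r^2)$. Since $\int_0^\infty(\tfrac14+r^2)^{-1}dr=\pi$, this proves global existence and (i).

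For (ii), assume that the variation is finite. Take $[t_1,t_2]\subset J$ and put $\phi(t)=\|z(t)\|-\operatorname{Var}(c;[t_1,t])$. For $t<t'$,
$$\phi(t')-\phi(t)\le\|\hat\theta(t')-c(t)\|-\|\hat\theta(t)-c(t)\|.$$
Hence $\phi(t)-2\rho t$ is nonincreasing, and $\phi(t_2)-\phi(t_1)\le\int_{t_1}^{t_2}\dot\phi\,dt$. The displayed inequality also gives $\dot\phi\le z^T\dot{\hat\theta}/\|z\|\le-\rho$ almost everywhere on $\{z\ne0\}$. Almost everywhere on $\{z=0\}$, the function $\|z\|$ is differentiable and at a minimum, so $\dot\phi\le0$. Finally, $\phi(t_1)\le5D$ and $\phi(t_2)\ge-\operatorname{Var}(c;J)$. ∎

The result for exact data can now be stated.

**Theorem 1.** *Suppose that Assumption 1 holds with $\delta\equiv0$ and $\mathcal N(M(t))=\mathcal N(\Delta(x(t)))$ for all $t$. Let $T>0$ and $\rho\ge(p+9)D/T$. Then, under (4) with any target and any $\hat\theta(0)\in\mathbb R^p$,*
$$\operatorname{meas}\{t\ge0:\hat\theta(t)\notin\Omega(x(t))\}\le T.$$

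*Proof.* On the interval $J_0=\{t:\nu(t)=0\}$, the set $\Lambda(t,0)$ is the intersection of $\Theta$ with a nonempty affine subspace that decreases with $t$. It changes at most $p$ times, so $\operatorname{Var}(c;J_0)\le2pR\le pD$. By Lemma 3,
$$\operatorname{meas}\{t\in J_0:\hat\theta(t)\notin\Lambda(t,0)\}\le(\pi+5+p)D/\rho\le T. \tag{5}$$
This much holds for any $\delta$. If $\delta\equiv0$, then $J_0=[0,\infty)$ and $\Lambda(t,0)=\Theta\cap(\theta^*+\mathcal N_t)\subset\Omega(x(t))$. ∎

**Corollary 1.** *Under the premises of Theorem 1, if $\mathcal N_t$ is constant on $(t_1,t_2]$, then $\hat\theta(t)\in\Omega(x(t))$ for all $t\in[t_1+9D/\rho,\,t_2]$. Here $9D/\rho<T$.*

*Proof.* The target is constant on $(t_1,t_2]$. After time $\max\{t_0,t_1\}$, the distance $\|z\|\le5D$ decreases at rate at least $\rho$ until it vanishes, and then stays at zero. ∎

**Remark 2.** If the nullspace is constant, as in [1, Theorem 2], Corollary 1 applies with $t_1=0$. It gives a settling time below $T$ that does not involve the singular values of $M$. The same holds for every real-analytic $M$, however its nullspace moves, because $\mathcal N_t$ is then constant for $t>0$. If all directions have been excited by time $t_1$, then $\hat\theta=\theta^*$ from time $t_1+T$ on.

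## 4. Robust Adaptive Safety

Now let $\delta$ be arbitrary, and write
$$\kappa_p=2-2^{1-p},\qquad\beta=72p^{3/2}.$$
An *epoch* is a time interval of the form $\{t:\nu_0\le\nu(t)<2\nu_0\}$, where $\nu_0$ is an integer power of two.

There may be arbitrarily many epochs before $\nu$ approaches the true amplitude, so a bound on the movement of the target in each epoch is not enough. The next lemma covers the early epochs without any bound on that movement.

**Lemma 4.** *Let $J\subset[t_0,\infty)$ be an interval, $\theta^\circ\in\Theta$ and $\gamma>0$. If $\|c(t)-\theta^\circ\|_t\le\gamma$ on $J$, then $\|\hat\theta(t)-\theta^\circ\|_t\le3\beta^p\gamma$ on $J$, outside a set of measure at most $60p^{3/2}D/\rho$.*

*Proof.* Put
$$e=\hat\theta-\theta^\circ,\qquad r_j=5D\,2^{-j},\qquad\tau_j=3\sqrt p\,r_j/\rho,\qquad\gamma_k=\beta^{p-k+1}\gamma.$$
Let $\bar\sigma_k(t)=\sup_{s\le t}\sigma_k(s)$. Lemma 1 gives $G(s)\preceq pG(t)$ for $s\le t$, so $\sigma_k\le\bar\sigma_k\le\sqrt p\,\sigma_k$.

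Set $k_0=p$. For $j\ge1$, let $k_j(t)$ be the largest $k\in\{1,\dots,p\}$ with $\bar\sigma_k(t)r_j\ge\gamma_k$, or zero if there is none. Then $k_j(t)$ is nondecreasing in $t$ and nonincreasing in $j$, and for each $t$ it vanishes for large $j$.

Let $\Pi_j(t)$ be the orthogonal projector onto the span of the first $k_j(t)$ vectors $q_l(t)$. Call $t\in J$ *$j$-good* if $\|\Pi_i(t)e(t)\|\le r_i$ for $0\le i\le j$. Every $t\in J$ is $0$-good by Lemma 3.

*Step 1: if $t$ is $(j-1)$-good and $k=k_j(t)$, then*
$$\|(I-\Pi_j(t))e(t)\|_t\le3\gamma_k/\beta. \tag{6}$$
For each $l>k$ there is $i\in\{1,\dots,j\}$ with $k_i<l\le k_{i-1}$. Then $|q_l^Te|\le r_{i-1}=2r_i$ and $\sigma_l<\gamma_l/r_i$. The square of the left side of (6) is thus at most
$$\sum_{l>k}\sigma_l^2(q_l^Te)^2\le4\sum_{l>k}\gamma_l^2\le9\gamma_k^2/\beta^2.$$

*Step 2: if $[s,s+\tau_j]\subset J$ consists of $(j-1)$-good times and $k_j\equiv k$ on it, then $s+\tau_j$ is $j$-good.*

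This is trivial for $k=0$, so let $k\ge1$. For $t$ in the interval, write $P=\Pi_j(s)$ and $\Pi=\Pi_j(t)$. At both times $\sigma_k\ge\gamma_k/(\sqrt p\,r_j)$. Lemma 1 and monotonicity of the seminorms give, for every vector $w$,
$$\max\{\|Pw\|,\|\Pi w\|\}\le\frac{p\,r_j}{\gamma_k}\|w\|_t. \tag{7}$$

A unit vector $w$ in the range of $I-\Pi$ has $\|w\|_t\le\sigma_{k+1}(t)\le\gamma_k/(\beta r_j)$. Hence $\|P(I-\Pi)\|\le p/\beta$. The two projectors have equal rank, so $\|(I-P)\Pi\|$ has the same value: both norms are the sine of the largest principal angle between the ranges. Using (6), (7) and $\|\Pi e\|\le2r_j$,
$$\|Pe-\Pi e\|\le\|P(I-\Pi)e\|+\|(I-P)\Pi e\|\le5p\,r_j/\beta.$$
Inequality (7) also gives $\|\Pi(c-\theta^\circ)\|\le p\,r_j/\beta$. Therefore
$$\|Pe-\Pi z\|\le\xi:=6p\,r_j/\beta=r_j/(12\sqrt p).$$

By (4), $(\Pi z)^T\dot{\hat\theta}\le-\rho\|\Pi z\|/\sqrt p$. Since $P$ is constant and $\|\dot{\hat\theta}\|\le2\rho$, almost everywhere
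$$\frac12\frac{d}{dt}\|Pe\|^2\le-\frac{\rho}{\sqrt p}\big(\|Pe\|-\xi\big)+2\rho\xi\le-\frac{\rho}{\sqrt p}\Big(\|Pe\|-\frac{r_j}4\Big).$$
So $\|Pe\|$ decreases at rate at least $\rho/(2\sqrt p)$ whenever it is at least $r_j/2$. It is at most $2r_j$ at time $s$, and hence at most $r_j/2$ at time $s+\tau_j$. At that time $\|\Pi e\|\le r_j/2+\xi\le r_j$.

*Step 3: the exceptional times.* Let $Z_j$ consist of $\inf J$ and the discontinuity points of $k_j$. It has at most $p+1$ elements. If $t\in J$ is not $j$-good, Step 2 shows that $[t-\tau_j,t]$ contains a point of $Z_j$ or a time in $J$ that is not $(j-1)$-good. By induction on $j$,
$$t\in Z_i+[0,\tau_i+\dots+\tau_j]\subset Z_i+[0,2\tau_i]$$
for some $1\le i\le j$. The union of these sets over all $i\ge1$ has measure at most
$$2(p+1)\sum_{i\ge1}\tau_i=30(p+1)\sqrt p\,D/\rho\le60p^{3/2}D/\rho.$$
Any other $t\in J$ is $j$-good for all $j$. Choosing $j$ with $k_j(t)=0$ in (6) gives $\|e(t)\|_t\le3\beta^p\gamma$. ∎

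In the last epochs the estimate will follow the target, which must then be accurate and move little.

**Definition 2.** A *$(\kappa,B)$-target* is a target that has variation at most $BD$ on each epoch and satisfies
$$\|c(t)-\theta\|_t\le\kappa E_t(\theta)\qquad\text{for all }t\ge0,\ \theta\in\Theta. \tag{8}$$

When $\nu(t)=0$, (8) holds for every $\kappa\ge1$ by (3). To reach values of $\kappa$ below $2$ at other times, the target will be chosen one coordinate at a time, preserving the following property.

Let $\mathcal G$ be a compact convex subset of the $(p+1)$-dimensional space of affine functions on $\mathbb R^p$. Suppose that $\mathcal G=-\mathcal G$ and that $\mathcal G$ has nonempty interior, and put $F(\theta)=\max_{\ell\in\mathcal G}\ell(\theta)>0$. An affine subspace $A$ of dimension $k$ is called *$\omega$-central* for $\mathcal G$ if
$$\ell(A)\le\omega\gamma+\big(\ell(\theta)-(1-2^{1-k})\gamma\big)_+ \tag{9}$$
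for every $\ell\in\mathcal G$ that is constant on $A$, every $\theta\in\mathbb R^p$ and every $\gamma\ge F(\theta)$. Here $\ell(A)$ is the constant value.

The space $\mathbb R^p$ is $(1-2^{1-p})$-central, because $\ell(A)=\ell(\theta)$ in that case. For an $\omega$-central point $c$, taking $\gamma=F(\theta)\ge-\ell(\theta)$ gives
$$\ell(c)-\ell(\theta)\le(1+\omega)F(\theta)\qquad\text{for all }\ell\in\mathcal G,\ \theta\in\mathbb R^p. \tag{10}$$
The next proof follows the pattern of the one-step Hahn–Banach extension.

**Lemma 5.** *Let $A$ be $\omega$-central, with $\omega\ge0$ and dimension $k\ge1$. For every unit vector $q$ parallel to $A$, some slice $A_\lambda=\{\theta\in A:q^T\theta=\lambda\}$ is $\omega$-central.*

*Proof.* The same functions $\ell$ are constant on all the slices, and for each of them $\ell(A_\lambda)$ is affine in $\lambda$. Each triple $(\ell,\theta,\gamma)$ imposes the constraint
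$$\ell(A_\lambda)\le\gamma(\omega+\xi),\qquad\xi=\big(\ell(\theta)/\gamma-1+2^{2-k}\big)_+.$$
Constraints of slope zero follow from (9) for $A$. The others are upper or lower bounds on $\lambda$, and both kinds occur because $0$ is interior to $\mathcal G$. It suffices to show that each upper bound is compatible with each lower bound.

Take triples $(\ell_r,\theta_r,\gamma_r)$, $r=1,2$, with slopes of opposite signs. Choose $\alpha_1,\alpha_2>0$ with sum one so that $\ell=\alpha_1\ell_1+\alpha_2\ell_2$ is constant on $A$. The two constraints are compatible exactly when
$$\ell(A)\le\sum_r\alpha_r\gamma_r(\omega+\xi_r). \tag{11}$$
Define $\gamma$ and $\theta$ by
$$\frac1\gamma=\sum_r\frac{\alpha_r}{\gamma_r},\qquad\theta=\gamma\sum_r\frac{\alpha_r}{\gamma_r}\theta_r.$$
Convexity gives $F(\theta)\le\gamma$. Since $\ell_r(\theta_s)\le\gamma_s$ and $\alpha_1^2+\alpha_2^2\ge\frac12$,
$$\frac{\ell(\theta)}\gamma=\sum_{r,s}\alpha_r\alpha_s\frac{\ell_r(\theta_s)}{\gamma_s}\le2\alpha_1\alpha_2+\sum_r\alpha_r^2(1-2^{2-k}+\xi_r)\le1-2^{1-k}+\sum_r\alpha_r^2\xi_r.$$
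Now (9) yields $\ell(A)\le\omega\gamma+\gamma\sum_r\alpha_r^2\xi_r$. The harmonic mean $\gamma$ satisfies $\gamma\le\sum_r\alpha_r\gamma_r$ and $\gamma\alpha_r\le\gamma_r$, which proves (11). ∎

Part (ii) of the following lemma uses recursion on slices with restarts, a device from nested convex body chasing [22].

**Lemma 6.** *Let $0<\varepsilon\le1$.*

*(i) There is a $(2+\varepsilon,B)$-target with $B=p\lceil1/\varepsilon\rceil$.*

*(ii) There is a $(\kappa_p+\varepsilon,B)$-target with $B=2\cdot3^p(256p/\varepsilon)^{p(p+1)}$.*

*Proof.* It is enough to define $c$ on one epoch $\{\nu_0\le\nu<2\nu_0\}$.

(i) Let $n_0=\lceil1/\varepsilon\rceil$. Let $\gamma(t)$ be the least of the levels $\nu_0(1+j/n_0)$, $1\le j\le n_0$, that exceeds $\nu(t)$, and set $c(t)=\operatorname{st}(\Lambda(t,\gamma(t)))$. Since $\gamma(t)\le(1+\varepsilon)\nu(t)$, (3) gives (8). By Lemma 2, the variation is at most $n_0(pR+2R)\le n_0pD$.

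(ii) Put $\zeta=\varepsilon/(8p)$.

*Step 1: reduction to discrete stages.* Let $\mathcal B$ be the convex hull of the constants $\pm\nu_0$ and the functions $\theta\mapsto\nu_0w^T\theta/R$ with $\|w\|\le1$. Let $\mathcal H_t$ be the closed convex hull of $\mathcal B$ and the functions
$$\theta\mapsto w^T\big(y(s)-M(s)\theta\big),\qquad\|w\|\le1,\ s\le t.$$
On $\Theta$, the pointwise maximum of $\mathcal H_t$ is $E_t$, because $E_t\ge\nu_0$ there.

Fix a cubic lattice in the space of affine functions, so fine that any two points of a cell differ by an element of $\zeta\mathcal B$. The convex hull of the lattice points in $(1+\zeta)\mathcal H_t$ lies between $\mathcal H_t$ and $(1+\zeta)\mathcal H_t$. This hull is symmetric, increases with $t$, and takes finitely many values on bounded time intervals. Denote its successive values by $\mathcal G_1\subset\mathcal G_2\subset\cdots$, and call the indices *stages*. The target will have one value $c_i$ during stage $i$.

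Let $F_i$ be the pointwise maximum of $\mathcal G_i$, and let $|w|_i=\max_{\ell\in\mathcal G_i}\nabla\ell^Tw$. For $t$ in stage $i$,
$$|w|_i\ge\max\{\|w\|_t,\ \nu_0\|w\|/R\},\qquad F_i\le(1+\zeta)E_t\ \text{ on }\Theta. \tag{12}$$
The nested nonempty compact sets $\Lambda(t,2\nu_0)$, for $t$ in the epoch, have a common point $\theta^\circ$. It satisfies $F_i(\theta^\circ)\le3\nu_0$ for all $i$, and is used only in the analysis.

*Step 2: the construction.* Put $\omega_k=1-2^{1-p}+3(p-k)\zeta\in[0,2]$. A routine is defined for an affine subspace $A$ of dimension $k$. It is run over consecutive stages during which:

- (H1) $A$ is $\omega_k$-central for every $\mathcal G_i$;
- (H2) for any two of these stages $i,j$, every $\ell\in\mathcal G_j$ that is constant on $A$ belongs to $3\mathcal G_i$.

The outermost call has $A=\mathbb R^p$. It satisfies (H1), and it satisfies (H2) because constants in $\mathcal G_j$ have modulus at most $F_j(\theta^\circ)\le3\nu_0$.

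If $k=0$, the routine outputs the point $A$. Otherwise let $W$ be the linear space parallel to $A$, and define the nondecreasing sequence
$$s(i)=\min\{|q|_i:q\in W,\ \|q\|=1\}.$$
The routine works in *phases*. At the first stage $i$ of a phase it selects a minimizer $q$, and a slice $A'$ orthogonal to $q$ that is $\omega_k$-central for $\mathcal G_i$ (Lemma 5). It calls itself on $A'$ for as long as the current stage $j$ satisfies
$$\{\ell\in\mathcal G_j:\ell\text{ is constant on }A'\}\subset(1+\zeta)\mathcal G_i. \tag{13}$$
A new phase begins at the first stage at which (13) fails.

The call on $A'$ satisfies (H2) by (13). For (H1), apply (9) at stage $i$ to $\ell/(1+\zeta)$, noting that $\gamma\ge F_j(\theta)$ implies $\gamma\ge F_i(\theta)$. Multiplying back by $1+\zeta$ increases the right side of (9) by at most $\zeta(\omega_k+|1-2^{2-k}|)\gamma\le3\zeta\gamma$. Thus $A'$ is $\omega_{k-1}$-central throughout the phase.

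*Step 3: accuracy.* Each output $c_i$ is $\omega_0$-central for $\mathcal G_i$, so (10) gives
$$|c_i-\theta|_i\le(\kappa_p+3p\zeta)F_i(\theta).$$
Since $(\kappa_p+3p\zeta)(1+\zeta)\le\kappa_p+\varepsilon$, (8) follows from (12). In addition,
$$|c_i-\theta^\circ|_i\le9\nu_0, \tag{14}$$
and hence $\|c_i\|\le10R=D$.

*Step 4: the number of phases.* Fix one call and a number $\sigma>0$. Suppose that $n$ consecutive phases begin at stages $i_1<\dots<i_n$, all with $s(i_r)\in[\sigma,2\sigma)$. It is claimed that
$$n\le N_0:=(32/\zeta)^{p+1}.$$

Let $\|\cdot\|^*_i$ be the norm with unit ball $\mathcal G_i$. For $r<n$, phase $r$ ends by failure of (13). After scaling down, this gives $\ell_r\in\mathcal G_{i_{r+1}}$, constant on the slice of that phase, with $\|\ell_r\|^*_{i_r}=1+\zeta$. For $r'<r$,
$$\|\ell_r-\ell_{r'}\|^*_{i_1}\ge\|\ell_r-\ell_{r'}\|^*_{i_r}\ge\zeta.$$

The projection of $\nabla\ell_r$ onto $W$ is parallel to the vector $q$ of phase $r$. Its length is therefore at most $(1+\zeta)s(i_r)\le3\sigma$. The projected gradients of $\mathcal G_{i_1}$ form a compact convex subset of $W$ with support function $|\cdot|_{i_1}$, so they contain the ball of radius $\sigma$ in $W$. Hence some $\ell'\in3\mathcal G_{i_1}$ makes $\ell_r-\ell'$ constant on $A$. This difference lies in $4\mathcal G_{i_{r+1}}$, and so in $12\mathcal G_{i_1}$ by (H2). Thus $\|\ell_r\|^*_{i_1}\le15$.

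The $\ell_r$ are $\zeta$-separated points in a ball of radius $15$ in a normed space of dimension $p+1$. Comparison of volumes gives $n-1\le(1+30/\zeta)^{p+1}$, which proves the claim.

*Step 5: variation.* Let $V_0=0$ and $V_k=2N_0(V_{k-1}+18)$. A call of dimension zero has constant output. It is shown by induction that the outputs of a call of dimension $k\ge1$ have variation at most $V_k\nu_0/s_0$, where $s_0$ is the value of $s$ at its first stage.

Consider a phase beginning at stage $i$. The variation within it is at most $V_{k-1}\nu_0/s(i)$, because a minimum over a smaller subspace is at least $s(i)$. The jump to the next phase lies in $W$, and by (14) it has $|\cdot|_i$-norm at most $18\nu_0$. Its length is thus at most $18\nu_0/s(i)$. Grouping the phases by $s(i)\in[2^js_0,2^{j+1}s_0)$ and using Step 4 bounds the total by
$$\sum_{j\ge0}N_0\frac{(V_{k-1}+18)\nu_0}{2^js_0}=\frac{V_k\nu_0}{s_0}.$$
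For the outermost call, $s_0\ge\nu_0/R$ by (12). The variation on the epoch is therefore at most $V_pR\le18(3N_0)^pR\le BD$. ∎

The main result follows by applying Lemma 4 to the early epochs and Lemma 3 to the last ones.

**Theorem 2.** *Let $T>0$ and $2-2^{1-p}<\kappa\le3$. In (4), use a $(\kappa,B)$-target from Lemma 6 and the gain $\rho=CD/T$, where*
$$C=70p^{3/2}+(N+1)(B+2),\qquad N=\left\lceil\log_2\frac{10\beta^p}{\kappa-1}\right\rceil.$$
*For all data satisfying Assumption 1, every $\hat\theta(0)\in\mathbb R^p$ and every $\Upsilon\ge0$, there is a set $Z$ with $\operatorname{meas}Z\le T$ such that*
$$\|\theta-\hat\theta(t)\|_t\le\kappa\Upsilon\qquad\text{for all }t\notin Z,\ \theta\in\Lambda(t,\Upsilon). \tag{15}$$
*In particular, if $\delta$ is bounded, then*
$$\operatorname{meas}\Big\{t\ge0:\ \sup_{s\le t}\|M(s)\tilde\theta(t)\|>\kappa\sup_{s\ge0}\|\delta(s)\|\Big\}\le T.$$

*Proof.* For $\Upsilon=0$, (15) follows from (3) and (5), since $C\ge p+9$.

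Let $\Upsilon>0$ and $\Upsilon'=2^{-N}\Upsilon$. The set $\Lambda(t,\Upsilon)$ is empty when $\nu(t)>\Upsilon$. Apart from $[0,t_0)$, it therefore remains to consider the intervals
$$J_1=\{t\ge t_0:\nu(t)\le\Upsilon'\},\qquad J_2=\{t\ge t_0:\Upsilon'<\nu(t)\le\Upsilon\}.$$

The nested nonempty compact sets $\Lambda(t,\Upsilon')$, $t\in J_1$, have a common point $\theta^\circ$. By (8), $\|c(t)-\theta^\circ\|_t\le3\Upsilon'$ on $J_1$. Apply Lemma 4 and (3). Outside a subset of $J_1$ of measure at most $60p^{3/2}D/\rho$, every $\theta\in\Lambda(t,\Upsilon)$ satisfies
$$\|\theta-\hat\theta(t)\|_t\le(\Upsilon+\Upsilon')+9\beta^p\Upsilon'\le(1+10\beta^p2^{-N})\Upsilon\le\kappa\Upsilon.$$

The interval $J_2$ meets at most $N+1$ epochs, and a jump of $c$ between epochs has length at most $2D$. Thus $\operatorname{Var}(c;J_2)\le(N+1)(B+2)D$. By Lemma 3, $\hat\theta=c$ on $J_2$ outside a set of measure at most $(5+(N+1)(B+2))D/\rho$. Whenever $\hat\theta(t)=c(t)$, (15) follows from (8).

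Adding $t_0\le\pi D/\rho$ to these two measures gives at most $CD/\rho=T$. For the last statement, take $\Upsilon=\sup_s\|\delta(s)\|$ and $\theta=\theta^*$. ∎

**Remark 3.** The design depends only on $\Theta$, $\kappa$ and $T$. For $\kappa=2+\varepsilon$ the constant is polynomial: $C=O(p^2\log(2p)/\varepsilon)$. For $\kappa=\kappa_p+\varepsilon$ the proof gives $C=(2p/\varepsilon)^{O(p^2)}$, so that case serves mainly to locate the threshold.

The threshold cannot be lowered, even for scalar measurements, smooth signals and a known amplitude.

**Theorem 3.** *Let $\Theta$ have nonempty interior, let $\kappa<2-2^{1-p}$, and let $\tau,\bar\rho>0$. There is $\Upsilon\in(0,1]$ with the following property. Call data admissible if $y$ is scalar, $\|M\|\le1$, $|\delta|\le\Upsilon$ and $\theta^*\in\Theta$. For every deterministic causal law whose estimate is $\bar\rho$-Lipschitz on $[0,\tau]$ for all admissible data, there are smooth admissible data with*
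$$\operatorname{meas}\{t\in[0,\tau]:|M(t)\tilde\theta(t)|>\kappa\Upsilon\}\ge2^{-p-1}\tau.$$

*Proof.* The data are built by repeatedly splitting a candidate for $\theta^*$ into two nearby candidates. A procedure is defined for each level $k=p,p-1,\dots,0$. Its inputs are:

- a bounded half-open time interval $I$ and a tolerance $\varepsilon>0$;
- points $w_0,\dots,w_k\in\mathbb R^p$ whose projections onto the first $k$ coordinates are affinely independent.

Let $\lambda$ be the affine function of the first $k$ coordinates with $\lambda(w_0)=1$ and $\lambda(w_i)=0$ for $i\ge1$.

The procedure divides $I$ into finitely many intervals and assigns to each an affine function on $\mathbb R^p$, written $\ell_t$ at time $t$. It returns a point $w_0'$ that has the same first $k$ coordinates as $w_0$ and satisfies $\|w_0'-w_0\|<\varepsilon$. It consults the estimate only through causal binary choices, and has finitely many possible outcomes. Whatever the choices are:

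- (a) $\ell_t(w_i)=0$ for $i\ge1$ and $t\in I$;
- (b) $-\varepsilon<\ell_t(w_0')<1+\varepsilon$ on $I$, and $\ell_t(w_0')>1-\varepsilon$ on at least a fraction $2^{k-p}$ of $I$.

If $\hat\theta$ is $\bar\rho$-Lipschitz, then in addition:

- (c) $\ell_t(\hat\theta(t))\le2^{k-p}\lambda(\hat\theta(t))+\varepsilon$ on $I$.

At level $p$, take $\ell_t=\lambda$ and $w_0'=w_0$.

At level $k<p$, obtain $w^+$ and $w^-$ from $w_0$ by adding $\pm\varepsilon/2$ to coordinate $k+1$. The projections of $w^+,w^-,w_1,\dots,w_k$ onto the first $k+1$ coordinates are affinely independent. Let $\lambda^\pm$ be the barycentric coordinates belonging to $w^\pm$. Then $\lambda^++\lambda^-=\lambda$, since both sides agree at these $k+2$ points.

Divide $I$ into finitely many pieces, so short that $\lambda^+-\lambda^-$ varies by at most $\varepsilon$ on each piece along any $\bar\rho$-Lipschitz path. At the start of a piece, choose the sign $s$ for which $\lambda^s(\hat\theta)$ is smaller, breaking ties by a fixed rule. For a $\bar\rho$-Lipschitz estimate,
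$$\lambda^s(\hat\theta(t))\le\tfrac12\lambda(\hat\theta(t))+\tfrac12\varepsilon\quad\text{throughout the piece}. \tag{16}$$

On that piece, run level $k+1$ with the points $w^s,w^{-s},w_1,\dots,w_k$, and replace $w^s$ by the point returned. This leaves $\lambda^\pm$ unchanged. The tolerance of the call is at most $\varepsilon/2$. It is also chosen so small that the replacement preserves the following strict inequalities, which are finite in number:

- $\|w^s-w_0\|<\varepsilon$;
- $-\varepsilon<\ell_t(w^s)<1+\varepsilon$ at earlier times in $I$;
- $\ell_t(w^s)>1-\varepsilon$ at those earlier times in $I$ at which it holds.

Property (a) is inherited from level $k+1$, and (c) follows from (16) and (c) at level $k+1$. At the end of $I$, both points $w^\pm$ satisfy the first part of (b), by (a) and (b) at level $k+1$. The fractions of $I$ on which $\ell_t(w^+)>1-\varepsilon$ and on which $\ell_t(w^-)>1-\varepsilon$ add up to at least $2^{k+1-p}$. Returning the point with the larger fraction gives (b). The partitions and tolerances depend only on the inputs and on earlier binary choices, so there are finitely many outcomes.

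Now run level $0$ on $[0,\tau)$, where $\lambda\equiv1$, with $w_0$ interior to $\Theta$. Take $\varepsilon$ so small that the $\varepsilon$-ball about $w_0$ lies in $\Theta$ and $(\kappa_p-4\varepsilon)/(1+2\varepsilon)>\kappa$. On each interval of the final partition, let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near the ends and equals one on the middle half. Define $M$ and $y$ by
$$y(t)-M(t)\theta=\chi(t)\,\Upsilon\,\frac{1-2\ell_t(\theta)}{1+2\varepsilon}\qquad\text{for all }\theta,$$
extend them by zero after $\tau$, and set $\theta^*=w_0'$.

Only finitely many functions $\ell_t$ can occur, so $\Upsilon$ can be fixed independently of the law to give $\|M\|\le1$. By (b), every outcome is admissible. Every partial run is thus an initial segment of admissible data, the estimate is $\bar\rho$-Lipschitz along it, and (c) applies. Because the law is deterministic and causal, it produces the same estimate when the resulting signals are fixed in advance.

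On a set of measure at least $2^{-p-1}\tau$, both $\chi=1$ and $\ell_t(\theta^*)>1-\varepsilon$. There,
$$M(t)\tilde\theta(t)=\frac{2\Upsilon\big(\ell_t(\theta^*)-\ell_t(\hat\theta(t))\big)}{1+2\varepsilon}>\frac{\kappa_p-4\varepsilon}{1+2\varepsilon}\,\Upsilon>\kappa\Upsilon.\qquad∎$$

Taking $\tau>2^{p+1}T$ shows that no such law has a total-time bound $T$ with $\kappa<\kappa_p$.

**Remark 4.** The value $\kappa_p$ is caused by the limit on the rate. Bohnenblust [20] showed that every hyperplane in a normed space of dimension at most $p+1$ is the range of a projection of norm at most $2p/(p+1)$; see also [21]. Projecting $y$ onto the span of the columns of $M$, in the supremum norm on $[0,t]$, gives a point satisfying (8) with that constant. An estimate that may jump freely thus attains $2p/(p+1)$, which is less than $\kappa_p$ for $p\ge2$. For $p=2$ the two values are $4/3$ and $3/2$.

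Because (15) holds for all consistent parameters, it bounds a set membership safety margin of the kind used in [1,3]. The controller needs a bound on the perturbation, although the adaptation law does not.

**Theorem 4.** *Consider (2) under the law of Theorem 2, with $M=\Delta(x)$ and a known $\Upsilon$ such that $\|\delta(t)\|,\|d(t)\|\le\Upsilon$ for all $t$. Define*
$$\eta(t)=\max_{\theta\in\Lambda(t,\Upsilon)}\|\Delta(x(t))(\theta-\hat\theta(t))\|,$$
*and let $\alpha$ be an extended class $\mathcal K$ function. Every solution with $x(0)\in S$ along which*
$$L_fh+L_gh\,u+L_\Delta h\,\hat\theta\ge-\alpha(h)+\|\nabla h\|\,(\eta+\Upsilon) \tag{17}$$
*holds almost everywhere remains in $S$. Here $L_fh=\nabla h^Tf$, and likewise for $g$ and $\Delta$. Moreover, $\eta(t)\le\kappa\Upsilon$ outside a set of measure at most $T$.*

*Proof.* Since $\theta^*\in\Lambda(t,\Upsilon)$, one has $\|\Delta\tilde\theta+d\|\le\eta+\Upsilon$. Thus (17) gives $\dot h\ge-\alpha(h)$ almost everywhere. So $h$ increases on any interval on which it is negative, and it cannot become negative from a nonnegative value. The bound on $\eta$ follows from (15). ∎

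Condition (17) is affine in $u$ and can be imposed in a quadratic program; its feasibility is assumed, as in [1]. For $\Upsilon=0$, it coincides with the CBF condition for the true model outside a total time $T$.

## 5. Analytical Case Studies

### 5.1 A rotating nullspace

Let $\dot x_1=1$ and $\dot x_2=u+\theta_1^*\cos x_1+\theta_2^*\sin x_1$, with $x_1(0)=0$ and exact data. Then $M(t)=[\cos t\ \ \sin t]$. Apply (1) with $\Gamma=I$, and put $e_1=M\tilde\theta$ and $e_2=\dot M\tilde\theta$. These satisfy
$$\dot e_1=e_2-\psi(e_1),\qquad\dot e_2=-e_1,\qquad\psi(s)=s\left(a|s|^{2/\mu}+b|s|^{-2/\mu}\right).$$

Start in the region $0<e_1<e_2<(b/2)^{\mu/2}$. While the solution is in this region, $e_2$ decreases and $e_2(t)\ge e_2(0)\exp(-t)>0$. It cannot leave through $e_1=0$, where $\dot e_1=e_2>0$. Nor can it leave through $e_1=e_2$, where $\dot e_2-\dot e_1=\psi(e_1)-2e_1>0$.

Thus $M\tilde\theta\ne0$ for all time, although the nonzero singular value of $M$ equals one. The nullspace condition therefore cannot simply be dropped for the law (1). Under (4), Corollary 1 gives $\hat\theta(t)=\theta^*$ for all $t\ge T$.

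### 5.2 A direction that appears late

Let $M(t)=(t-t_1)_+w^T$, with exact data, and take two parameters in $\Theta$ with different values of $w^T\theta$. They generate the same data up to time $t_1$, and so the same estimate $\hat\theta(t_1)$. For at least one of them, any continuous causal estimate has $M\tilde\theta\ne0$ immediately after $t_1$. Since $t_1$ is arbitrary, the total time in Theorems 1 and 2 cannot be replaced by a settling time for general regressors.

## 6. Conclusion

For parameters in a known compact convex set, an adaptation law was constructed whose prediction error exceeds a fixed multiple of the unknown noise amplitude for at most a prescribed total time. No condition on the rank, nullspace or excitation of the regressor is needed. When the parameter set has interior, the infimum of the multiples attainable by deterministic laws of bounded rate is exactly $2-2^{1-p}$.

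It remains open whether the threshold itself is attained, and whether the same guarantees are possible with a finite-dimensional state. The law also confines the estimate only to a ball containing $\Theta$, rather than to $\Theta$ itself.
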